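# How Much the Hybrid Model Can Gain in Mean Estimation: Exact Error Exponents at Small Variance and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the hybrid mean estimator of [Dubey and Korolova, 2018] can be improved, for data in $[0,m]$ with known variance $\sigma^2$ under pure $\epsilon$-differential privacy. We compare against optimal trusted curator and local mechanisms, and prove two tight results.

First, for fixed accuracy $\alpha<m/4$ and in the limit of small variance, we find the optimal exponent of the failure probability among mechanisms in which each local user reports once. The formula holds for every $\epsilon$ and every opt-in rate. The exponent is strictly larger when the opt-in data steer the local randomizers, which confirms a form of Dubey and Korolova's conjecture. The factor saved in users has supremum exactly $17/8$.

Second, for mean squared error, with $\epsilon\le1$ and at most half of the users opting in, we find the sample complexity up to constants under arbitrary interaction. As $m/\sigma$ grows, the largest factor saved in users is $\Theta((\ln(m/\sigma))^{1/3})$, and attaining it needs no interaction.

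## 1 Introduction

In the hybrid model of differential privacy (DP) [Avent et al., 2017], a fraction $c$ of the users opt in to the trusted curator model (TCM). The others randomize their own data, as in the local model (LM). [Dubey and Korolova, 2018] studied mean estimation in this model. Their weighted average of two Laplace estimates improves on the better Laplace benchmark by a factor of up to about 2 in mean squared error, and up to exactly $2-c$ at zero variance. The journal version [Avent et al., 2020] places the maximum between $17/8$ and $16/7$ for $\epsilon\le1$.

These bounds concern particular estimators, and they leave three questions. How much can an arbitrary hybrid mechanism gain over optimal benchmarks? What is the gain in sample complexity at high confidence, a comparison that Dubey and Korolova attempted and set aside? And does it help, as they conjectured, to let the opt-in samples inform the local randomization?

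Our main result answers these questions exactly for concentrated data. Fix an accuracy $\alpha<m/4$, and let each local user report once, through an adaptively chosen randomizer. Put
$$z=\frac{\sqrt{4e^\epsilon+5}-1}{2},\qquad A=\ln\cosh\frac\epsilon2,\qquad B=\ln\frac{z^2}{2z-1}.\tag{1}$$
As $\sigma\to0$, the best exponential rate of decay of the failure probability tends to
$$\min\{\,c\epsilon/2+(1-c)A,\ \ c(\epsilon-\ln z)+(1-c)B\,\}.$$
If the randomizers may adapt to earlier local reports but not to the opt-in data, the rate is only $c\epsilon/2+(1-c)B$. Such mechanisms save at most a factor $2-c$ in users. Informed mechanisms can save a factor arbitrarily close to $17/8$, and no more. (The same number in [Avent et al., 2020] bounds a different quantity.)

Our second result concerns mean squared error, and does not require $\sigma$ to be small compared with the accuracy. Here no constant bounds the saving. The local users can be the cheaper way to locate the data while the curator is the cheaper way to refine the estimate. For $\epsilon\le1$ and $c\le1/2$, this saves a factor of order up to $(\ln(m/\sigma))^{1/3}$, and nothing saves more.

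The closest work on general hybrid protocols is [Beimel et al., 2020]. It shows that the model adds little for simple hypothesis testing. It also gives separations, some requiring interaction, for tasks built from parities, thresholds and selection. The orders of our two benchmarks in mean squared error are essentially known [Duchi et al., 2018, Kamath et al., 2020], as is the strategy of locating and then refining [Karwa and Vadhan, 2018, Joseph et al., 2019]. For local users who all hold the same value, [Kent et al., 2024] obtain the failure exponent $\min(\epsilon,\epsilon^2)/20$. Our case $c=0$ gives the optimal sequential value, $B$.

Our exponent analysis draws on feedback coding. If all reports use binary randomized response, the local problem becomes zero-rate coding for the binary symmetric channel with feedback [Berlekamp, 1964, Zigangirov, 1970]; see [Zong, 2026] for general fixed channels. We borrow Berlekamp's idea of keeping three candidates plausible and later dropping one. In our problem the channel is chosen afresh at each step and a curator takes part. Even without the curator, $B$ is strictly larger than Berlekamp's exponent.

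Section 2 defines the mechanisms and benchmarks. Section 3 derives the exponents and the two improvement factors, and Section 4 lists open questions. Appendix A collects auxiliary facts. Appendix B proves the bounds for mean squared error.

## 2 Models and Notation

Users $i\in[n]$ hold independent samples $x_i$ from a distribution $D$ on $[0,m]$ with mean $\mu$ and variance $\sigma^2$. The analyst knows $m$ and $\sigma$, and wants to estimate $\theta=\frac1n\sum_i x_i$. The first $n_0=\lfloor cn\rfloor$ users give their data to the analyst, and the other $n_1=n-n_0$ are local. Our mechanisms need only variance at most $\sigma^2$. Our lower bounds use variance exactly $\sigma^2$.

A *mechanism* is a protocol in which the analyst and the local users post public messages, ending with an estimate $\hat\theta$. As in [Beimel et al., 2020], the whole transcript $\pi$ must be $\epsilon$-DP [Dwork et al., 2006]: replacing one $x_i$ changes its probability by a factor of at most $e^\epsilon$. Grouping the messages by sender gives the standard factorization
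$$\Pr[\pi\mid x]=f_0(\pi,x_1,\dots,x_{n_0})\prod_{i>n_0}f_i(\pi,x_i).\tag{2}$$
On every possible transcript, replacing one datum changes the factor containing it by a factor of at most $e^\epsilon$. We write sums over messages. For continuous messages, these should be read as integrals of densities.

An unrestricted mechanism is called *fully interactive*. It is *sequential* if each local user reports at most once, with the user and her $\epsilon$-DP randomizer determined by the earlier messages. A sequential mechanism is *uninformed* if the analyst reads the opt-in data only after the last local report.

We use the two benchmarks of [Dubey and Korolova, 2018], but optimize over mechanisms in each:

1. FullLM, in which all $n$ users are local.
2. OnlyTCM, in which the local users are ignored.

Fix $m,\alpha,\epsilon,c$ and a class of mechanisms. Let $\beta_n$ be the infimum over the class of $\sup_D\Pr[|\hat\theta-\theta|>\alpha]$. The class has *small-variance exponent* $E$ if for every $\gamma>0$ there is $\sigma_0>0$ such that, for all $0\le\sigma\le\sigma_0$ and all large $n$,
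$$e^{-n(E+\gamma)}\le\beta_n\le e^{-n(E-\gamma)}.$$
Confidence $1-\beta$ then takes about $\ln(1/\beta)/E$ users, so ratios of exponents measure savings in users.

Along with (1), we use
$$q=\frac{\ln z}{\epsilon},\qquad \kappa_0=\frac{A-B}{1/2-q},\qquad b(r)=\ln\frac{e^\epsilon+1}{e^{\epsilon r}+e^{\epsilon(1-r)}}.$$
The function $b$ is concave, and strictly increasing on $[0,1/2]$. Lemma A.1 shows that $1/3<q<1/2$, that $0<B<A<\epsilon/2$, and that
$$b(1/2)=A,\qquad b(q)=B,\qquad \frac{2e^{\epsilon q}+e^{\epsilon(1-2q)}}{e^\epsilon+2}=e^{-B}.\tag{3}$$
In this notation, Berlekamp's exponent is $b(1/3)$.

## 3 Performance of Optimal Hybrid Mechanisms

We begin with a single report. For a randomizer with output laws $P_1,\dots,P_k$ and a probability vector $w$ on its $k$ inputs, let
$$Z(w)=\sum_y\prod_iP_i(y)^{w_i}.$$

**Lemma 3.1** (Best randomizer for weighted inputs).

(a) If $r=\max_iw_i\le1/2$, some $\epsilon$-DP randomizer has $Z(w)\le\exp(-B-\kappa_0(r-q)_+)$.

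(b) If $w=(q,q,1-2q)$, every $\epsilon$-DP randomizer has $Z(w)\ge e^{-B}$.

**Proof.** (a) Binary randomized response on membership in a set of weight $r'$ gives $Z=e^{-b(r')}$. If $r\ge q$, let the set be the heaviest input alone. Concavity gives $b(r)\ge B+\kappa_0(r-q)$.

If $r<q$, start with singleton groups, and merge two groups whenever their total weight is at most $q$. At least three groups remain at the end. If four or more remain, the two lightest have total weight in $(q,1/2]$, and binary randomized response on their union works.

If three remain, with weights $v_1,v_2,v_3\le q$, use ternary randomized response on the group. It gives $Z=\sum_je^{\epsilon v_j}/(e^\epsilon+2)$. This is convex in $v$, and $v$ lies in the convex hull of the permutations of $(q,q,1-2q)$. Hence $Z\le e^{-B}$ by (3).

(b) Let $a_i=(e^{\epsilon w_i}-e^{-B})/(e^\epsilon-1)$. By (3), $\sum_ia_i=e^{-B}$. We claim that
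$$\prod_if_i^{w_i}\ge\sum_ia_if_i\qquad\text{for } f\in[1,e^\epsilon]^3.$$
The left side is concave, so, as in [Kairouz et al., 2014], it is enough to check the vertices.

- At the two constant vertices, the claim is $1\ge e^{-B}$.
- If only $f_i$ equals $e^\epsilon$, both sides equal $e^{\epsilon w_i}$.
- If only $f_i$ equals 1, the claim is $e^{\epsilon(1-w_i)}\ge e^{-B}(e^\epsilon+1)-e^{\epsilon w_i}$. This says $b(w_i)\le B$, which holds because $w_i\le q$.

Each vector $(P_i(y))_i$ is a nonnegative multiple of a point of the cube, and both sides of the claim are homogeneous of degree one. Summing over $y$ proves (b). $\square$

Our mechanism treats pairs of distant candidates as experts in an online learning problem. The opt-in data give a bonus to the pairs they favor, so that the local users work harder to separate those pairs.

**Lemma 3.2** (Failure probability of the informed mechanism). For every $\gamma>0$ there is $\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$ and large $n$. If $0\le\kappa\le\kappa_0$ and $\kappa n_1\le\epsilon n_0$, some sequential mechanism fails with probability at most
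$$\exp\big(-\epsilon n_0/2-n_1B-n_1\kappa(1/2-q)+\gamma n\big).$$
For $\kappa=0$ it can be taken uninformed.

**Proof.** Fix an integer $s\ge2$, and let $\eta=\alpha/(2s)$ and $J=\lceil m/\eta\rceil$. For $j=0,\dots,J$, define the cell $C_j=[j\eta,(j+1)\eta)$ and the neighborhood $N_j=C_{j-1}\cup C_j$, with $C_{-1}=\emptyset$. Call a pair $\{j,k\}$ *far* if $|j-k|\ge s$. Implicit constants may depend on $s,m,\alpha,\epsilon$.

*The opt-in message.* Let $u$ be the histogram of the opt-in data over the cells. Draw an integer vector $\xi$ with coordinate sum zero, with probability proportional to $e^{-\epsilon\|\xi\|_1/2}$. Replacing a datum moves $u$ by a zero-sum vector of norm at most 2, so $u+\xi$ is $\epsilon$-DP.

By a fixed rule applied to $u+\xi$, publish a nonnegative integer vector $\hat u\le(u+\xi)_+$ with sum $n_0$. Let $h_j$ be the fraction of $\hat u$ lying in $N_j$, with $h=0$ if $n_0=0$.

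*The local reports.* Report $t$ will give each far pair $e$ a score $G_t(e)$. Before that report, form the distribution
$$\omega_t(e)\propto\exp\Big(n^{-1/2}\sum_{t'<t}G_{t'}(e)\Big)$$
on far pairs. Let $w_j$ be half the $\omega_t$-probability that the pair contains $j$.

Choose a residue class modulo $s$ of $w$-weight at most $1/s$, and call its members *cuts*. Divide $0,\dots,J$ into consecutive blocks, starting a new block at each cut. No block contains a far pair, so the largest block weight $r$ is at most $1/2$.

User $t$ applies the randomizer of Lemma 3.1(a) to the block containing her cell, and reports $y_t$. Let $P_j$ be her output law on cell $j$, with $P_{-1}=P_0$. Define
$$\ell_{t,j}(y)=\max\{P_{j-1}(y),P_j(y)\},$$
$$G_t(\{j,k\})=\tfrac12\ln\big(\ell_{t,j}(y_t)\,\ell_{t,k}(y_t)\big)+\tfrac\kappa2(h_j+h_k).$$

*The estimate.* Output $k\eta$, where $k$ maximizes
$$L_k=e^{-\epsilon n_0(1-h_k)}\prod_t\ell_{t,k}(y_t).$$
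Each datum is used in a single $\epsilon$-DP message, so the mechanism is private. If $\kappa=0$, the opt-in message can be postponed until after the reports.

*Step 1: the probability of a transcript.* Let $j^*$ be an integer nearest to $\mu/\eta$. By Chebyshev's inequality, a datum falls outside $N_{j^*}$ with probability at most $\rho=4\sigma^2/\eta^2$. If $S$ opt-in data do so, then
$$\|\xi\|_1/2=\sum_j(\xi_j)_+\ge n_0(1-h_{j^*})-S.$$
At most $(2k+1)^{J+1}$ zero-sum integer vectors have norm $2k$. So $\Pr[\|\xi\|_1/2\ge k]\le n^{O(1)}e^{-\epsilon k}$ for all $k\le n$. Also $\mathbb E e^{\epsilon S}\le(1+\rho e^\epsilon)^{n_0}$.

Given the past, report $y_t$ has probability at most $(1+\rho e^\epsilon)\ell_{t,j^*}(y_t)$. Therefore
$$\Pr[\hat u,y_1,\dots,y_{n_1}]\le n^{O(1)}(1+\rho e^\epsilon)^nL_{j^*}.\tag{4}$$

*Step 2: one report.* We have $\ell_{t,j}=P_j$ unless $j$ is a cut, and $\ell_{t,j}\le e^\epsilon P_j$ always. Cell $i$ belongs only to $N_i$ and $N_{i+1}$, so
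$$\sum_jw_jh_j\le\max_i(w_i+w_{i+1})\le r+1/s.$$
Write $\bar G_t=\sum_e\omega_t(e)G_t(e)$. For every history, Lemma 3.1(a) and $\kappa\le\kappa_0$ give
$$\sum_{y_t}e^{\bar G_t}\le\exp\Big(\kappa r-B-\kappa_0(r-q)_++\frac{\kappa+\epsilon}s\Big)\le\exp\Big(\kappa q-B+\frac{\kappa_0+\epsilon}s\Big).\tag{5}$$

*Step 3: all reports.* A far pair $\{j,k\}$ has disjoint neighborhoods, so $h_j+h_k\le1$. Hence
$$\begin{aligned}\ln\sqrt{L_jL_k}&=-\epsilon n_0+(\epsilon n_0-\kappa n_1)\frac{h_j+h_k}2+\sum_tG_t(\{j,k\})\\&\le-\frac{\epsilon n_0+\kappa n_1}2+\sum_t\bar G_t+O(\sqrt n).\end{aligned}\tag{6}$$
The inequality uses Lemma A.3. It applies because the scores in each round lie in an interval of length $\epsilon+\kappa_0$.

If the selected $k$ is far from $j^*$, then $L_{j^*}\le\sqrt{L_{j^*}L_k}$. Combine (4) and (6), and sum over $y_{n_1},\dots,y_1$ in that order using (5). Then sum over the $n^{O(1)}$ values of $\hat u$. The probability of selecting a far $k$ is at most
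$$\exp\Big(-\frac{\epsilon n_0}2-n_1B-n_1\kappa\big(\tfrac12-q\big)+n\frac{\kappa_0+\epsilon}s+n\rho e^\epsilon+O(\sqrt n)\Big).$$

If $k$ is not far from $j^*$, then $|k\eta-\mu|\le\alpha/2$. Finally, $|\theta-\mu|>\alpha/2$ requires at least $n\alpha/(4m)$ data farther than $\alpha/4$ from $\mu$. This has probability at most $2^n(16\sigma^2/\alpha^2)^{n\alpha/(4m)}$. Taking $s$ large and then $\sigma_0$ small finishes the proof. $\square$

We now turn to the lower bounds. Write $\operatorname{med}$ for the median of three numbers.

**Lemma 3.3** (Three inputs). Consider a sequential protocol with $N$ local users and fixed opt-in data. For $i=1,2,3$, let $P_i$ be the transcript law when every local user holds $a_i$. If $Y_1=Y_2\ge Y_3$ and $2qY_1+(1-2q)Y_3=NB$, then
$$\sum_\pi\operatorname{med}_i\big(e^{Y_i}P_i(\pi)\big)\ge\frac{e^{-4\epsilon}}{N+1}.$$

**Proof.** Let $w=(q,q,1-2q)$ and $p=e^\epsilon/(e^\epsilon+1)$, and let $d$ denote binary relative entropy. Put
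$$r_0=\frac{e^{\epsilon q}}{e^{\epsilon q}+e^{\epsilon(1-q)}},\qquad U=d(r_0\|p),\qquad V=d(r_0\|1-p).$$
Then $r_0\in[1-p,1/2)$ and $U-V=(1-2r_0)\epsilon>0$. Substitution gives $qU+(1-q)V=b(q)=B$.

By adding empty reports, we may assume that all $N$ users speak. Define an auxiliary transcript law $Q$ as follows. The analyst's messages keep their conditional laws, which do not depend on $i$. A report with conditional laws $P_{t,1},P_{t,2},P_{t,3}$ is drawn from $\prod_iP_{t,i}^{w_i}/Z(w)$.

For the prefix $\pi_t$ ending with report $t$, set
$$Y_i(t)=Y_i+\ln\frac{P_i(\pi_t)}{Q(\pi_t)},\qquad \Delta_i(t)=Y_i(t)-V(N-t).$$
Each report changes $\sum_iw_iY_i(t)$ by exactly $\ln Z(w)$, which is at least $-B$ by Lemma 3.1(b). So on every path
$$\sum_iw_i\Delta_i(t)\ge(B-V)(N-t)=q(U-V)(N-t).\tag{7}$$
Also, a report lowers each $\Delta_i$ by at most $\epsilon+B\le2\epsilon$.

Stop at the first $t$ at which some $\Delta_k(t)\le0$, or at $t=N$ if there is none. Let $T=N-t$. We claim that two distinct indices $i,j$ then satisfy
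$$\Delta_i+2\epsilon\ge0,\qquad\Delta_j+2\epsilon\ge0,\qquad\Delta_i+\Delta_j+4\epsilon\ge(U-V)T.\tag{8}$$
If all three $\Delta$'s are positive, then $T=0$ and (8) is clear.

Otherwise discard an index $k$ with $\Delta_k\le0$, choosing $k=3$ if $t=0$. For $t>0$, the other two values were positive one step earlier, so they are at least $-2\epsilon$. For $t=0$, they are equal and at least the weighted average in (7), so they are nonnegative. Since $w_i,w_j\le q$,
$$q(\Delta_i+\Delta_j+4\epsilon)\ge w_i\Delta_i+w_j\Delta_j\ge q(U-V)T.$$
This proves (8).

By (8), there is $\lambda\in[0,1]$ with
$$Y_i(t)+2\epsilon\ge T(\lambda U+(1-\lambda)V),\qquad Y_j(t)+2\epsilon\ge T((1-\lambda)U+\lambda V).$$
Let $r=\lambda r_0+(1-\lambda)(1-r_0)$. By convexity, the right sides are at least $Td(r\|p)$ and $Td(r\|1-p)$, respectively. Applying Lemma A.2 to the rest of the protocol gives
$$\sum_{\pi\text{ extending }\pi_t}\min\{e^{Y_i}P_i(\pi),e^{Y_j}P_j(\pi)\}\ge Q(\pi_t)\frac{e^{-4\epsilon}}{N+1}.$$
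The median of three numbers is at least the minimum of any two. The stopped prefixes have total $Q$-probability 1, so summing over them proves the lemma. $\square$

**Lemma 3.4** (Lower bounds on the failure probability). Let $\alpha<m/4$ and $\sigma\le m/4$. There is $C_\epsilon>0$ such that
$$\beta_n\ge\frac{C_\epsilon}{n+1}\Big(1-\frac{8\sigma^2}{m^2}\Big)^ne^{-Y}$$
in each of the following cases:

(i) fully interactive mechanisms, with $Y=\epsilon n_0/2+n_1A$;

(ii) sequential mechanisms, with $Y=\epsilon n_0(1-q)+n_1B$;

(iii) uninformed mechanisms, with $Y=\epsilon n_0/2+n_1B$.

**Proof.** Take $(a_1,a_2,a_3)=(0,m/2,m)$, and let $F_i$ be the event $|\hat\theta-a_i|>\alpha$. Every transcript belongs to at least two of these events. Let $\delta_i$ be the probability of $F_i$ when all $n$ users hold $a_i$.

Moving a suitable mass of at most $8\sigma^2/m^2$ from $a_i$ to a point at distance $m/2$ gives a distribution with variance exactly $\sigma^2$. Under it, the mechanism fails with probability at least $(1-8\sigma^2/m^2)^n\delta_i$. It therefore suffices to bound $\delta_1+\delta_2+\delta_3$ from below.

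For (i) and (ii), fix the opt-in data to be split as evenly as possible between $a_1$ and $a_2$. Let $P_i$ be the transcript law when the local users all hold $a_i$. Group privacy gives
$$\delta_i\ge e^{-\epsilon(n_0+1)/2}P_i(F_i)\quad(i=1,2),\qquad\delta_3\ge e^{-\epsilon n_0}P_3(F_3).$$

(i) We have $P_1(F_1)+P_2(F_2)\ge\sum_\pi\min\{P_1(\pi),P_2(\pi)\}$. Lemma A.2 with $r=1/2$ bounds this below by $e^{-n_1A-2\epsilon}/(n+1)$, because $d(1/2\|p)=d(1/2\|1-p)=A$.

(ii) Take $Y_1=Y_2=Y-\epsilon n_0/2$ and $Y_3=Y-\epsilon n_0$. These satisfy the hypothesis of Lemma 3.3 with $N=n_1$. Thus
$$e^{Y+\epsilon/2}\sum_i\delta_i\ge\sum_ie^{Y_i}P_i(F_i)\ge\sum_\pi\operatorname{med}_i\big(e^{Y_i}P_i(\pi)\big)\ge\frac{e^{-4\epsilon}}{n+1}.$$

(iii) Now let $\pi$ be the part of the transcript produced before the opt-in data are read, and let $P_i$ be its law. Given $\pi$, the estimate is $\epsilon$-DP in the opt-in data and does not otherwise depend on the local data.

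Let $i,j$ index the two largest values of $P_1(\pi),P_2(\pi),P_3(\pi)$. Compare with opt-in data split evenly between $a_i$ and $a_j$. By group privacy, the two conditional failure probabilities sum to at least $e^{-\epsilon(n_0+1)/2}$. Hence
$$\sum_i\delta_i\ge e^{-\epsilon(n_0+1)/2}\sum_\pi\operatorname{med}_iP_i(\pi).$$
Apply Lemma 3.3 with all $Y_i=n_1B$. $\square$

The upper and lower bounds match.

**Theorem 3.5** (Hybrid vs. benchmarks at high confidence). Let $\epsilon>0$, $0<c<1$ and $0<\alpha<m/4$. The small-variance exponents of sequential mechanisms are
$$E_{\rm OnlyTCM}=\frac{c\epsilon}2,\qquad E_{\rm FullLM}=B,\qquad E_{\rm Uninformed}=\frac{c\epsilon}2+(1-c)B,$$
$$E_{\rm Hybrid}=\min\Big\{\frac{c\epsilon}2+(1-c)A,\ \ c\epsilon(1-q)+(1-c)B\Big\}.$$
When the first expression attains the minimum, it is also the exponent of fully interactive hybrid mechanisms.

**Proof.** For $E_{\rm Hybrid}$, use Lemma 3.2 with $\kappa=\min\{\kappa_0,\epsilon n_0/n_1\}$ and parts (i) and (ii) of Lemma 3.4. Part (i) also gives the last assertion. For $E_{\rm Uninformed}$, use $\kappa=0$ and part (iii). The same arguments with no local reports, or with no opt-in users, give the two benchmarks. $\square$

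The benefit of informing the randomizers is
$$E_{\rm Hybrid}-E_{\rm Uninformed}=\min\{c\epsilon(1/2-q),\ (1-c)(A-B)\}>0.\tag{9}$$
So for small enough $\sigma$, informing them lowers the failure probability by a factor exponential in $n$. Adaptivity among the local reports cannot replace it.

Dubey and Korolova illustrate their results with $\epsilon=0.1$ and $c=0.01$. At those values, the four exponents are about $0.50$, $1.12$, $1.61$ and $1.74$, in units of $10^{-3}$. The last is optimal even under full interaction.

**Corollary 3.6.** In the setting of Theorem 3.5, let $E^*=\max\{E_{\rm OnlyTCM},E_{\rm FullLM}\}$. Then $E_{\rm Uninformed}\le(2-c)E^*$, with equality when $c=2B/\epsilon$. Moreover,
$$\sup_{\epsilon,c}\frac{E_{\rm Hybrid}}{E^*}=\frac{17}8,\qquad\sup_{\epsilon,c}\frac{E_{\rm Hybrid}}{E_{\rm Uninformed}}=\frac{12}{11}.$$

**Proof.** The first claim is immediate. By Lemma A.1, $A\le9B/8$, so $E_{\rm Hybrid}\le c\epsilon/2+9B/8\le17E^*/8$.

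Let $g$ be the gap in (9). Since $q>1/3$ and $A-B\le B/8$, we have $c\epsilon/2\ge3g$ and $(1-c)B\ge8g$. Thus $E_{\rm Uninformed}\ge11g$.

As $\epsilon\to0$, we have $A\sim\epsilon^2/8$, $B\sim\epsilon^2/9$ and $q\to1/3$. The choices $c=2\epsilon/9$ and $c=\epsilon/12$ therefore approach the two suprema, respectively. $\square$

We next return to mean squared error. For each type $X$ of mechanism, let $n_X$ be the least $n$ for which some fully interactive mechanism of that type has $\mathbb E(\hat\theta-\theta)^2\le\alpha^2$ for every $D$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide absolute constants.

**Theorem 3.7** (Hybrid vs. benchmarks in mean squared error). There is an absolute constant $K$ such that the following holds for $0<\epsilon\le1$, $0<c\le1/2$, $0<\sigma\le m/4$ and $0<\alpha\le m/K$. Put
$$\Lambda=\ln\frac m\alpha,\qquad\tau=\min\Big\{1,\max\Big\{\frac{\alpha^2}{\sigma^2},\frac\alpha m\Big\}\Big\},\qquad F=\frac{\sigma^2}{c\alpha^2}+\frac1{c\epsilon\tau}.$$
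Then
$$n_{\rm OnlyTCM}\asymp\frac\Lambda{c\epsilon}+F,\qquad n_{\rm FullLM}\asymp\frac\Lambda{\epsilon^2}+\frac1{\epsilon^2\tau^2},$$
$$n_{\rm Hybrid}\asymp\min\Big\{\frac\Lambda{c\epsilon},\frac\Lambda{\epsilon^2}\Big\}+\min\Big\{F,\frac1{\epsilon^2\tau^2}\Big\}.$$
All three orders are attained with one simultaneous round of messages.

The proof is in Appendix B. Each benchmark pays once to locate the data and once to refine the estimate. The hybrid mechanism pays the lower price for each task.

**Corollary 3.8.** For $m/\sigma$ sufficiently large, with $\epsilon,c,\alpha$ ranging as in Theorem 3.7,
$$\sup_{\epsilon,c,\alpha}\frac{\min\{n_{\rm OnlyTCM},n_{\rm FullLM}\}}{n_{\rm Hybrid}}\asymp\Big(\ln\frac m\sigma\Big)^{1/3}.$$

**Proof.** Let $\Lambda_0=\ln(m/\sigma)$. Take $\epsilon=1$, $c=\Lambda_0^{-1/3}$ and $\alpha=\sigma\Lambda_0^{-1/3}$. Both benchmarks are then of order $\Lambda_0^{4/3}$, while $n_{\rm Hybrid}\asymp\Lambda_0$.

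For the upper bound, first suppose $\Lambda\tau\le2$. The first term of each benchmark is then at most twice its second, so the ratio is $O(1)$.

Now suppose $\Lambda\tau>2$. Then $\tau\ne\alpha/m$, so $\tau=\min\{1,\alpha^2/\sigma^2\}$ and $F\asymp1/(c\epsilon\tau)$. Also $\Lambda\le\Lambda_0+1/\tau$, which gives $\Lambda\le2\Lambda_0$. Put $g=\epsilon/c$. After multiplication by $\epsilon^2$, the three sample complexities have orders
$$g\Lambda,\qquad\Lambda+\tau^{-2},\qquad\min\{g,1\}\Lambda+\min\{g/\tau,\tau^{-2}\}.$$
If $g\le1$ or $g\ge1/\tau$, the ratio is $O(1)$. Otherwise it is $\lesssim\min\{\Lambda\tau,\ 1+1/(\Lambda\tau^2)\}\lesssim\Lambda^{1/3}$. $\square$

## 4 Conclusions and Future Directions

For concentrated data at high confidence, the factor $2-c$ is the exact limit of uninformed sequential mechanisms. Informing the randomizers is strictly better, as conjectured, but it saves at most a further factor $12/11$ in users. For mean squared error, in the range of Theorem 3.7, interaction saves only a constant factor in users, while dividing the work between the groups saves an unbounded one.

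Two questions about exponents remain open. We have not determined them when $\sigma$ is comparable to $\alpha$. We also do not know whether repeated reports by the same user can beat the three-input bound. That bound governs FullLM and the hybrid model at very small opt-in rates.

## A Preliminaries

**Lemma A.1** (The constants). The identities (3) hold, $1/3<q<1/2$, $0<B<A<\epsilon/2$, and $A\le9B/8$. As $\epsilon\to0$, we have $q\to1/3$, $A\sim\epsilon^2/8$ and $B\sim\epsilon^2/9$.

**Proof.** By (1), $z>1$ and $e^\epsilon=z^2+z-1$. Thus $e^\epsilon-z^2=z-1>0$ and $z^3-e^\epsilon=(z-1)^2(z+1)>0$, which gives the bounds on $q$.

The first identity in (3) is immediate. The other two follow from
$$e^\epsilon+1=z(z+1),\qquad z^2+e^\epsilon=(2z-1)(z+1),\qquad2z^3+e^\epsilon=(2z-1)(e^\epsilon+2).$$
Monotonicity of $b$ gives $0<B<A$, and $\cosh(\epsilon/2)<e^{\epsilon/2}$ gives $A<\epsilon/2$.

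As functions of $z$, both $A$ and $B$ vanish at $z=1$. For $z>1$ we have $B'>0$ and
$$\frac{A'(z)}{B'(z)}=\frac{(z+2)(4z^2-1)}{4(z+1)(z^2+z-1)}\le\frac98,$$
since the inequality rearranges to $z^3+2z^2+2z\ge5$. The limits follow from $z=1+\epsilon/3+O(\epsilon^2)$. $\square$

The next lemma uses the known reduction of a private experiment on two inputs to randomized response [Kairouz et al., 2015, Vadhan and Wang, 2021].

**Lemma A.2** (Two inputs). Consider any mechanism with $T$ local users and fixed opt-in data. Let $P$ and $P'$ be the transcript laws when all local users hold $a$ and $a'$, respectively. Let $p=e^\epsilon/(e^\epsilon+1)$ and $r\in[1-p,p]$. If $Y\ge Td(r\|p)$ and $Y'\ge Td(r\|1-p)$, then
$$\sum_\pi\min\{e^YP(\pi),e^{Y'}P'(\pi)\}\ge\frac{e^{-2\epsilon}}{T+1}.$$

**Proof.** In (2), write
$$f_i(\cdot,a)=pR_{i,1}+(1-p)R_{i,0},\qquad f_i(\cdot,a')=(1-p)R_{i,1}+pR_{i,0}.$$
The solutions $R_{i,0},R_{i,1}$ are affine combinations of the two left sides, and privacy makes them nonnegative. For each $v\in\{0,1\}^T$, the function $f_0\prod_iR_{i,v_i}$ is therefore nonnegative and an affine combination of transcript laws. So it is a probability law.

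It follows that $P$ and $P'$ arise from $T$ independent Bernoulli bits, of parameter $p$ or $1-p$, through the same random map. The sum in the lemma is thus at least
$$\sum_k\min\{e^Y{\rm Bin}_p(k),\ e^{Y'}{\rm Bin}_{1-p}(k)\},$$
where the binomial laws have $T$ trials.

Let $k$ be a mode of ${\rm Bin}_r$. Then $|k-rT|\le1$ and ${\rm Bin}_r(k)\ge1/(T+1)$. Also
$${\rm Bin}_p(k)={\rm Bin}_r(k)\,e^{-Td(r\|p)}\Big(\frac{p(1-r)}{r(1-p)}\Big)^{k-rT}.$$
The last factor is at least $e^{-2\epsilon}$. The same holds with $1-p$ in place of $p$. $\square$

**Lemma A.3** (Exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]). Suppose $M$ experts receive scores $G_t(e)$ for $T$ rounds, and each round's scores lie in an interval of length $R$. Let $\lambda>0$ and $\omega_t(e)\propto\exp(\lambda\sum_{t'<t}G_{t'}(e))$. Then, for every sequence of scores,
$$\max_e\sum_tG_t(e)\le\sum_t\sum_e\omega_t(e)G_t(e)+\frac{\ln M}\lambda+\frac{\lambda TR^2}8.$$

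## B Sample Complexity Results

We work under the hypotheses of Theorem 3.7. Consider a mechanism that uses $k_0\le n/2$ opt-in users and $k_1$ local users. Define
$$I_{\rm loc}=\frac{k_0\epsilon+k_1\epsilon^2}\Lambda,\qquad I_{\rm ref}=\min\Big\{k_0\epsilon\tau,\frac{k_0\alpha^2}{\sigma^2}\Big\}+k_1\epsilon^2\tau^2.$$

**Lemma B.1** (Necessity). If the mean squared error is at most $\alpha^2$ for every $D$, then $I_{\rm loc}\gtrsim1$ and $I_{\rm ref}\gtrsim1$.

**Proof.** *Passing to $\mu$.* Condition on the transcript and the opt-in data. By (2), the remaining data are independent, and each has density at least $e^{-\epsilon}$ with respect to $D$. Each therefore has variance at least $\sigma^2/e$. It follows that $\alpha^2\ge\sigma^2/(2en)$.

The root mean squared error for $\mu$ is thus at most $\alpha+\sigma/\sqrt n\le4\alpha$. Hence
$$\Pr[|\hat\theta-\mu|\ge12\alpha]\le1/9.\tag{10}$$

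*Information in the transcript.* We use the standard local contraction argument [Duchi et al., 2018, Duchi and Rogers, 2019]. Let $D,D'$ have total variation distance $\delta$, and write $f_i(\pi,D)=\mathbb E_{x\sim D}f_i(\pi,x)$. Privacy gives
$$\Big|\frac{f_i(\pi,D)}{f_i(\pi,D')}-1\Big|\le(e^\epsilon-1)\delta\le2\epsilon\delta.$$
This ratio is the likelihood ratio for switching user $i$ alone from $D$ to $D'$. Since relative entropy is at most the $\chi^2$ divergence, its logarithm has expectation at most $4\epsilon^2\delta^2$ before the switch.

By (2), switching all local users gives relative entropy at most $4k_1\epsilon^2\delta^2$. Switching the opt-in users as well adds at most $k_0\epsilon$.

*Locating.* Choose $\lfloor m/(48\alpha)\rfloor$ points $\mu_j\in[m/4,3m/4]$, spaced $24\alpha$ apart. Let $D_j$ be uniform on $\{\mu_j-\sigma,\mu_j+\sigma\}$. By (10) and Fano's inequality, the transcript carries $\Omega(\Lambda)$ information about a uniform index $j$, provided $K$ is large. This information is at most the largest pairwise relative entropy, which is at most $k_0\epsilon+4k_1\epsilon^2$. So $I_{\rm loc}\gtrsim1$.

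*Refining.* Set
$$a=12\alpha,\qquad L=\min\Big\{\frac m2,\frac{2(\sigma^2+a^2)}a\Big\},\qquad\rho=\frac{\sigma^2+a^2}{L^2},\qquad\delta=\frac aL.$$
Then $\rho\le1$, $\delta\le\rho/2$ and $\delta\lesssim\tau$. Let $D_\pm$ put masses $(\rho\mp\delta)/2$, $1-\rho$ and $(\rho\pm\delta)/2$ at $m/2-L$, $m/2$ and $m/2+L$, respectively.

These distributions have variance $\sigma^2$ and means $m/2\pm a$. Their total variation distance is $\delta$, and their relative entropy is at most $6\delta^2/\rho\lesssim\alpha^2/\sigma^2$. By (10), their transcript laws are at total variation distance at least $7/9$.

Switch the opt-in users first and the local users second. The first switch moves the transcript law by $O(k_0\epsilon\delta)$, by privacy applied one user at a time. It also moves it by at most $O(\sqrt{k_0}\,\alpha/\sigma)$, by Pinsker's inequality applied to the raw data. The second switch moves it by $O(\sqrt{k_1}\,\epsilon\delta)$. One of the two moves is at least $1/3$, so $I_{\rm ref}\gtrsim1$. $\square$

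**Lemma B.2** (Sufficiency). If $I_{\rm loc}$ and $I_{\rm ref}$ exceed a large absolute constant, then one simultaneous round achieves mean squared error at most $\alpha^2$.

**Proof.** Since $\tau\le\alpha/\sigma$, the hypothesis on $I_{\rm ref}$ gives $\sigma/\sqrt n\le\alpha/2$. It suffices to estimate $\mu$ with mean squared error at most $\alpha^2/4$.

Assign locating to the group with the larger term in $I_{\rm loc}$, and refining to the group with the larger term in $I_{\rm ref}$. Give each task privacy budget $\epsilon/2$.

If $\tau=\alpha/m$, the refining group's Laplace estimate suffices. Its error is $O(\sigma^2/k_0+m^2/(k_0\epsilon)^2)$ for the curator and $O(m^2/(k_1\epsilon^2))$ for the local users. Otherwise put
$$W=20\alpha/\tau=20\max\{\alpha,\sigma^2/\alpha\}\ge20\sigma.$$

*Locating.* Divide $[0,m]$ into at most $m/\alpha$ cells of width $W/2$. The interval $(\mu-W/4,\mu+W/4)$ has mass at least $24/25$ and meets at most two cells. One of these has mass at least $12/25$, while every cell missing the interval has mass at most $1/25$. If all cell masses are estimated within $1/5$, the center $\tilde\mu$ of the apparently heaviest cell therefore satisfies $|\tilde\mu-\mu|\le W/2$.

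The curator estimates the masses with a Laplace histogram. A local user instead publishes independent random signs for the cells, together with randomized response on the sign of her own cell. The product of the response and a cell's sign, rescaled by $O(1/\epsilon)$, is unbiased for that cell's mass.

Hoeffding's inequality and the Laplace tail bound give failure probability $O(m/\alpha)e^{-\Omega(k_0\epsilon)}$ for the curator and $O(m/\alpha)e^{-\Omega(k_1\epsilon^2)}$ for the local users. For the assigned group, this is at most $\alpha^2/(8m^2)$.

*Refining.* Estimate the complex number $\varphi=\mathbb E e^{\mathrm ix/W}$ by the Laplace mechanism on its real and imaginary parts. The estimate $\hat\varphi$ has mean squared error
$$O\Big(\frac{\sigma^2}{W^2k_0}+\frac1{(k_0\epsilon)^2}\Big)\qquad\text{or}\qquad O\Big(\frac1{k_1\epsilon^2}\Big),$$
according to the group. Either way, it is at most a small constant times $\alpha^2/W^2$. Taylor's theorem gives $|\varphi-e^{\mathrm i\mu/W}|\le\sigma^2/(2W^2)$.

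Let $\nu$ be the point of the progression $W(\arg\hat\varphi+2\pi\mathbb Z)$ nearest to $\mu$. Then $|\nu-\mu|\le\pi W|\hat\varphi-e^{\mathrm i\mu/W}|$. Since $\pi\sigma^2/(2W)\le\pi\alpha/40<\alpha/8$, we obtain $\mathbb E(\nu-\mu)^2\le\alpha^2/64$ once $I_{\rm ref}$ is large enough.

*Combining.* Output the point of the progression nearest to $\tilde\mu$, clipped to $[0,m]$. Suppose locating succeeds. If $|\nu-\mu|<W$, the chosen point is $\nu$. Otherwise its error is at most $|\nu-\mu|+W\le2|\nu-\mu|$. The mean squared error is thus at most $\alpha^2/16+\alpha^2/8\le\alpha^2/4$. Neither task uses the other's messages, so one round suffices. $\square$

**Proof of Theorem 3.7.** Apply Lemmas B.1 and B.2 with $(k_0,k_1)=(n_0,0)$, $(0,n)$ and $(n_0,n_1)$. In each case, solve $I_{\rm loc}\gtrsim1$ and $I_{\rm ref}\gtrsim1$ for $n$. Here $n_1\asymp n$, and $n_0\asymp cn$ whenever $n_0\ge1$. This gives the three stated orders. $\square$
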